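# The Memory Cost of Efficiency in Instrumental Variable Regression with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a one-pass algorithm needs to estimate a scalar causal effect efficiently by instrumental variable regression. Let the first stage range over an arbitrary class with bounded fourth moments. Let $N(\eta)$ be the least number of functions such that every member of the class has squared correlation at least $\eta$ with one of them. When the first-stage noise is large, attaining a fraction $\eta$ of Chamberlain's efficiency bound takes $\log_2N(\eta)$ bits, with leading constant one, for every distribution of the instrument. For Gaussian instruments and linear first stages the same holds at every noise level, and we also find the exact gain from replicated samples. With $K$ such instruments, $R$ bits per instrument, an $m$-sample oracle and noise-to-signal ratio $\tau^2$, the optimal efficiency tends to $1-1/(4^R+(m-1)/\tau^2)$ as $K\to\infty$. The lower bounds apply to all one-pass algorithms and to arbitrarily long streams.

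## 1 Introduction

Instrumental variable regression (IVaR) estimates the effect of a confounded regressor $X$ on an outcome $Y$ from the variation in $X$ that an instrument $Z$ explains. We study the model
$$Y=\theta_*X+\epsilon_1\quad\text{with}\quad X=h_*(Z)+\epsilon_2,\qquad \mathbb E[\epsilon_1\mid Z]=\mathbb E[\epsilon_2\mid Z]=0. \tag{1}$$
Here $X$ and $Y$ are real, $Z$ is arbitrary, and the two errors may be dependent. The first stage $h_*$ is an unknown member of a class $\mathcal H$. We choose units so that $\mathbb Eh_*(Z)^2=1$ and $\mathbb E[\epsilon_1^2\mid Z]\le1$.

Any unit vector $a\in L^2(P_Z)$ gives a valid estimating equation $\mathbb E[a(Z)(Y-\theta X)]=0$. The resulting estimator has worst-case asymptotic variance $1/\langle a,h_*\rangle^2$. The best choice is $a=h_*$, which attains the efficiency bound of Chamberlain (1987). Two-stage methods therefore estimate $h_*$ and keep it in memory.

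Chen, Roy, Hu and Balasubramanian (2024) showed that a streaming algorithm can skip this step if it has a *two-sample oracle*, which supplies two conditionally independent copies of $X$ for each $Z$. Their TOSG-IVaR method stores only its iterate. With one sample per instrument, their OTSG-IVaR method fits and stores a first stage. They also argue that minimax methods such as that of Muandet et al. (2020) estimate a nuisance implicitly.

This raises two questions. Must every one-sample algorithm pay for a first stage, even when its target is a single number? And how much is the second sample worth? We answer both by finding the efficiency bound under a memory constraint.

**Contributions.**

- **Arbitrary first-stage classes.** One way to use $s$ bits is to select one of $2^s$ fixed instruments and then run averaged stochastic gradient descent (Theorem 1). When the first-stage noise is large, no one-pass algorithm does better to leading order, for any class and any law of $Z$ (Theorem 2). For bounded classes, covering numbers also give memory lower bounds at every positive noise level (Proposition 1).
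- **Multi-sample oracles.** For Gaussian instruments and any class of linear first stages, we find the optimal efficiency at every noise level and for every number of replicates (Theorem 3).
- **Explicit laws.** With $K$ Gaussian instruments and one sample, $RK$ bits give efficiency $1-4^{-R}$ in the limit. A second sample, used with negligible memory, matches $\frac K2\log_2(1+\tau^{-2})$ bits. We also treat sparse, categorical and Lipschitz first stages (Corollary 2).

### 1.1 Literature Review

**Efficient and streaming IVaR.** Newey (1990) attains Chamberlain's bound by estimating the optimal instrument nonparametrically. Streaming versions of two-stage least squares and of the generalized method of moments are studied by Chen et al. (2023), Della Vecchia and Basu (2024), Chen et al. (2024) and Nguyen (2026). These works analyze particular algorithms. Our question concerns the best efficiency among all algorithms with a given memory.

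**Estimation with limited memory.** Memory–sample tradeoffs are known for sparse regression (Steinhardt and Duchi, 2015), parities (Raz, 2016), correlation detection (Dagan and Shamir, 2018) and planted problems (Garg et al., 2026; Pensia et al., 2026). Quan and Lin (2022) treat one-pass nonparametric estimation, and Wu et al. (2026) find the minimax rate for a Gaussian mean. These results give orders of magnitude in specific models. Zhu and Lafferty (2014) obtain sharp rate–distortion constants when the final estimate of a large vector must be short. In our problem the final estimate is one number, and the covering number that matters belongs to a nuisance that is never reported.

**Techniques.** Bounding the trace of the Fisher information by a message length follows Barnes et al. (2020). Adding information costs across time scales appears in Braverman, Garg and Woodruff (2020) and Braverman and Zamir (2025), and Wu et al. (2026) use a related accounting. We also use the van Trees argument (Gill and Levit, 1995) and the double-sampling proof for $\varepsilon$-nets (Haussler and Welzl, 1987). The new step converts an efficient algorithm into a description of $h_*$ that is only slightly longer than its memory.

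## 2 Codebook Stochastic Gradient Method for IVaR

Logarithms are to base two. We write $\|\cdot\|$ for the Euclidean or $L^2(P_Z)$ norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Assumption 1.** Fix $B\ge3$, $\tau>0$, a law $P_Z$ on a standard Borel space, and a nonempty class $\mathcal H$ whose members satisfy $\|h\|=1$ and $\mathbb Eh(Z)^4\le B$. Model (1) holds with $h_*\in\mathcal H$, $|\theta_*|\le1$, and
$$\mathbb E[\epsilon_1^2\mid Z]\le1,\qquad \mathbb E[\epsilon_2^2\mid Z]\le\tau^2,\qquad \mathbb E\epsilon_1^4\le B,\qquad \mathbb E\epsilon_2^4\le B\tau^4.$$

The *$m$-sample oracle* returns i.i.d. tuples $W_t=(Z_t,X_t,Y_t,X_t^{(2)},\dots,X_t^{(m)})$ for $t=1,\dots,n$, where $n\ge2$. Given $Z_t$, the replicates are independent draws from the conditional law of $X_t$, and are independent of $(X_t,Y_t)$.

**Definition 1.** An *$s$-bit algorithm* starts from a fixed state $M_0$ and computes
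$$M_t=f_t(M_{t-1},W_t)\in\{0,1\}^s,\qquad \hat\theta=\sum_{t=1}^no_t(M_{t-1},W_t).$$
The measurable maps $f_t$ and $o_t$ may depend on $n$, on $(P_Z,\mathcal H,B,\tau)$, and on a data-independent random seed. The algorithm is *strict* if $\hat\theta$ is a function of $M_n$ and the seed.

The sum is a write-only output register, such as the one used to average iterates. Allowing it strengthens the lower bounds. For our algorithm, dispensing with it costs $O(\log n)$ more bits.

The *optimal efficiency* is
$$\mathrm{Eff}_m(n,s)=\Big(\inf_{\hat\theta}\ \sup_P\ n\,\mathbb E_P(\hat\theta-\theta_*)^2\Big)^{-1},$$
where $\hat\theta$ ranges over $s$-bit algorithms and $P$ over the laws in Assumption 1. Chamberlain's bound corresponds to efficiency one. For $\eta\in(0,1)$, let $N(\eta)\le\infty$ be the least number of unit vectors $a_i\in L^2(P_Z)$ such that
$$\max_i\langle a_i,h\rangle^2\ge\eta\quad\text{for every }h\in\mathcal H.$$
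Finally, put
$$\lambda=\frac{m-1}{\tau^2},\qquad \Psi_m(\eta)=1-\frac{1-\eta}{1+\lambda(1-\eta)}.$$
The function $\Psi_m$ is increasing and 1-Lipschitz on $[0,1]$, and $\Psi_1(\eta)=\eta$.

**Algorithm and Analysis.** A *codebook* is a finite set $\mathcal A$ of functions that contains $0$, in which each element has at most $N_0$ designated neighbors. For $\eta\in[0,1)$, call it *$(\eta,Q)$-searchable* if two conditions hold:

- Every $g\in\mathcal A$ has $\|g(Z)\|_4\le Q$.
- If $h\in\mathcal H$, $g\in\mathcal A$ and $1-\eta<\|h-g\|^2\le1$, then some neighbor $g'$ of $g$ has $\|h-g'\|^2\le\|h-g\|^2-1/Q$.

> **Algorithm 1: Codebook Stochastic Gradient IVaR**
>
> 1. Set $g=0$. For $\lceil2Q\rceil+1$ rounds, and for $j=1,\dots,N_0$, test on fresh data whether the $j$th neighbor of $g$ predicts $X$ better than $g$. If so, move to it.
> 2. Let $\varrho=\lambda(1-\eta)/(1+\lambda(1-\eta))$, and let $\bar X_t$ be the mean of the replicates. Define $A_t$ by clipping $(1-\varrho)g(Z_t)+\varrho\bar X_t$ to $[-Q^4,Q^4]$. The second term is absent if $m=1$.
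> 3. On the remaining data, start from zero and update
> $$\theta_{t+1}=\mathrm{Round}\big(\theta_t-\alpha A_t(X_t\theta_t-Y_t)\big).$$
> Here Round is unbiased random rounding to an adjacent point of $\{\pm((1+\alpha^2)^j-1):j\ge0\}$. If an iterate leaves $[-n,n]$, replace it and all later iterates by zero.
> 4. Output the average of the iterates.

For $m=2$, $\eta=0$ and $\mathcal A=\{0\}$, this is TOSG-IVaR with clipping, rounding and the averaging of Polyak and Juditsky (1992).

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\iota\in(0,1)$, and let $\mathcal A$ be $(\eta,Q)$-searchable with $N_0\ge1$ and $Q\ge\max\{B,\tau,1/\iota\}$. If*
$$n\ge N_0Q^C\log n\quad\text{and}\quad s\ge\log|\mathcal A|+C\log(Q\log n),$$
*then Algorithm 1, with a suitable stepsize, gives $\mathrm{Eff}_m(n,s)\ge\Psi_m(\eta)-\iota$. With $C\log n$ more bits, it can be made strict.*

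**Corollary 1.** *Let $\eta,\iota\in(0,1)$ and $Q=(B+\tau)/\iota$. For an absolute constant $C$ and every class $\mathcal H$, we have $\mathrm{Eff}_m(n,s)\ge\Psi_m(\eta)-\iota$ whenever*
$$n\ge N(\eta)Q^C\log n\quad\text{and}\quad s\ge\log N(\eta)+C\log(Q\log n).$$

Corollary 1 searches exhaustively and so needs a long stream. For the structured classes in Section 4, polynomially many observations suffice.

## 3 Efficiency Bounds for Streaming IVaR

**Intuition.** An algorithm need not store an instrument. It could keep residuals, or a dual variable, and combine them with later observations. It could also use $X$ as an instrument and correct the bias afterwards. A bound on the information that its state holds about $h_*$ therefore does not suffice. The results below show that these alternatives save no memory to leading order.

**Theorem 2.** *Let $\eta,\iota\in(0,1)$. There is $C=C(\iota,B)$ such that, for every $P_Z$ and $\mathcal H$, the conditions*
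$$\tau\ge C,\qquad n\ge C(s+\tau^2),\qquad \log N(\eta)\ge(1+\iota)s+C$$
*imply $\mathrm{Eff}_1(n,s)\le\eta+\iota$.*

When $n$ is polynomial in $N(\eta)Q$, Corollary 1 uses $\log N(\eta)+O(\log\log N(\eta)+\log Q)$ bits. The two bounds thus agree in their leading constant, up to an arbitrarily small change in the efficiency.

Large $\tau$ corresponds to a small first-stage $R^2$. Some restriction on $\tau$ is necessary for general instruments (Remark 1). For bounded classes, weaker bounds hold for every $\tau>0$.

**Proposition 1.** *Suppose $|h|\le b_0$ for all $h\in\mathcal H$, and put $\kappa=\exp(b_0^2/\tau^2)$. For $\eta,\iota\in(0,1)$ there is $C=C(\iota,b_0,\tau)$ such that $\min\{n,\log N(\eta)\}\ge C(s+1)$ implies*
$$\mathrm{Eff}_1(n,s)\le\min\{\kappa\eta,\ 1-(1-\eta)/\kappa\}+\iota.$$

For Gaussian instruments the sharp bound holds at every noise level and for every oracle.

**Theorem 3.** *Let $Z\sim\mathcal N(0,I_K)$, and let $\mathcal H$ be any set of functions $z\mapsto\gamma^\top z$ with $\|\gamma\|=1$. For $\eta,\iota\in(0,1)$ there is $C=C(\iota,\tau,m)$ such that $n\ge C$ and $\log N(\eta)\ge(1+\iota)s+C$ imply*
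$$\mathrm{Eff}_m(n,s)\le\Psi_m(\eta)+\iota.$$

**Proof techniques.** We cut the stream into windows. Within a window, memory has two uses: the incoming state can describe the first stage, and the outgoing state can record noise for later use. Charging $s$ bits to each would lose the leading constant. However, one state must share its $s$ bits among observations of all ages. So there is a window length at which the outgoing state holds only $o(s)$ bits about the noise in most of the window (Lemma 5).

Anything gained from those bits can be reproduced from a noisy observation of $h_*$ that carries $o(s)$ bits. The efficiency is then at most the accuracy with which $h_*$ can be reconstructed from $s+o(s)$ bits. For Theorem 3 we also vary the confounding together with $\theta_*$, at the rate that removes the benefit of using $X$ as an instrument.

## 4 Examples

**Corollary 2.** *Let $K\to\infty$ with $s/\log K\to\infty$ and $K^C\le n\le K^{O(1)}$, where $C$ is a sufficiently large constant. Keep $m$ fixed, and keep $\tau$ fixed except in (iii). The following hold both for $s$-bit algorithms and for strict ones.*

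*(i) Let $Z\sim\mathcal N(0,I_K)$, and allow every unit coefficient vector. If $s/K\to R\in[0,\infty)$, then*
$$\mathrm{Eff}_m(n,s)\to1-\frac1{4^R+(m-1)/\tau^2}.$$

*(ii) In the same design, allow the $k$-sparse unit vectors, where $k\to\infty$ and $K/k\to\infty$. If $s/(k\log(K/k))\to R\in[0,1)$, then $\mathrm{Eff}_m(n,s)\to\Psi_m(R)$.*

*(iii) Let $Z$ be uniform on $K$ categories, let $\mathcal H=\{\pm1\}^K$, and let $\tau\to\infty$ with $\tau\le K$. If $s/K\to1-H_2(p)$, where $H_2$ is the binary entropy and $p\in(0,1/2)$, then $\mathrm{Eff}_1(n,s)\to(1-2p)^2$.*

*(iv) Let $Z$ be uniform on $[0,1]^d$ for fixed $d$, and let $\mathcal H$ consist of the $K$-Lipschitz functions with $\|h\|=1$ and $|h|\le2$. For $m=1$, the least memory attaining any fixed efficiency in $(0,1)$ is $\Theta(K^d)$.*

By (i), one bit per instrument gives 75% efficiency with the one-sample oracle. With the two-sample oracle and $o(K)$ bits, the optimal efficiency is $1/(1+\tau^2)$, and the version of TOSG-IVaR in Algorithm 1 attains it. A one-sample algorithm needs $\frac12\log(1+\tau^{-2})$ bits per instrument to match this. That number is the capacity of the Gaussian channel from $h_*(Z)$ to $X$.

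**Remark 1.** Theorem 2 is false without a condition on $\tau$. In the categorical design of (iii), for each fixed integer $J$ and $\tau\le1/(2J)$, efficiency $1-O(J\tau)-o(1)$ is attainable with $K/J+O(\log n)$ bits. Yet $\log N(1/2)$ is of order $K$. Appendix C gives the construction.

## 5 Conclusion

With a noisy first stage, or with Gaussian instruments and a linear first stage, a one-sample streaming estimator needs as much memory as it takes to store an instrument of the same efficiency. Replicated samples lower this cost by an amount that is explicit in the Gaussian case. Our results concern one endogenous regressor, and the constants in the lower bounds grow rapidly as $\iota\to0$. Sharp bounds for several regressors, and for strong first stages with non-Gaussian instruments, remain open.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

Implied constants in this proof are absolute. Write $h=h_*$ and $\Psi=\Psi_m(\eta)$. We may assume $\Psi>\iota$.

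**The search.** The statistic $(X-g(Z))^2-(X-g'(Z))^2$ has mean $\|h-g\|^2-\|h-g'\|^2$ and second moment $Q^{O(1)}$. Average a batch of $Q^{O(1)}$ values, each clipped at $\pm Q^{O(1)}$ and rounded to a multiple of $1/(16Q)$. By Chebyshev's inequality, this estimates the mean within $1/(4Q)$ with probability at least $2/3$.

A batch votes to move if its average is at least $3/(4Q)$. Each test takes the majority of $O(\log n)$ batches and uses $O(\log(Q\log n))$ bits. The schedule is determined by $t$. For large $C$, the whole search uses at most $\iota n/8$ observations.

By Hoeffding's inequality, outside an event of probability $n^{-4}$, every improvement of at least $1/Q$ is accepted and every accepted move improves by at least $1/(2Q)$. There are then at most $2Q$ moves, so some round has none. Searchability gives $\|h-g\|^2\le1-\eta$ from then on. Since $|\hat\theta|\le n$, the exceptional event adds $O(n^{-2})$ to the risk. We condition on a successful search.

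**The instrument.** Before clipping, the mean squared distance from the instrument to $h(Z)$ is at most $(1-\varrho)^2(1-\eta)+\varrho^2/\lambda=1-\Psi$, with the second term omitted if $m=1$. Clipping is 1-Lipschitz and changes $h$ by at most $\sqrt B/Q^4$ in $L^2$. Hence $\mathbb E(A-h(Z))^2\le1-\Psi+\iota/4$.

Put $b=\mathbb E[AX]=\mathbb E[Ah(Z)]$. Then
$$\frac{b^2}{\mathbb EA^2}\ge2b-\mathbb EA^2\ge\Psi-\frac\iota4,\qquad \frac\iota4\le b\le2. \tag{2}$$
Conditional independence gives $\mathbb E[A\epsilon_1]=0$ and $\mathbb E[A^2\epsilon_1^2]\le\mathbb EA^2$.

**The iterates.** First ignore the overflow rule. Number the remaining observations $1,\dots,n'$, and let $e_t=\theta_t-\theta_*$. The error $r_t$ from rounding a value $x$ satisfies $|r_t|\le\alpha^2(1+|x|)$. We have
$$e_{t+1}=(1-\alpha b)e_t+\alpha(A_t\epsilon_{1,t}+D_t),\qquad D_t=-(A_tX_t-b)e_t+r_t/\alpha. \tag{3}$$
Both noise terms are martingale differences. For some $Q_1=Q^{O(1)}$ not depending on $\alpha\le1$,
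$$\|A_t\epsilon_{1,t}\|_4\le Q_1,\qquad \|D_t\|_4\le Q_1(\|e_t\|_4+\alpha).$$

If $\mathbb E[y\mid x]=0$, then $\|x+y\|_4^2\le\|x\|_4^2+3\|y\|_4^2$ (Rio, 2009). For $\alpha\le b/(12Q_1^2)$ this gives $\|e_{t+1}\|_4^2\le(1-\alpha b)\|e_t\|_4^2+24\alpha^2Q_1^2$. Therefore
$$\|e_t\|_4^2\le(1-\alpha b)^{t-1}+24\alpha Q_1^2/b\le3. \tag{4}$$

Summing (3) gives $b\sum_te_t=\sum_tA_t\epsilon_{1,t}+\sum_tD_t+(e_1-e_{n'+1})/\alpha$. By (4) and orthogonality of martingale differences,
$$\sqrt{n'}\,\Big\|\frac1{n'}\sum_te_t\Big\|_2\le\frac{\|A\|_2}{b}+Q^{O(1)}\Big(\sqrt\alpha+\frac1{\alpha\sqrt{n'}}\Big).$$
Take $\alpha=Q^{-C_1}$ with $C_1$ large, and then take $C$ large. The last term is then at most $\iota/100$.

By (4), overflow has probability $O(n^{-3})$. By Hölder's inequality it changes the output by $O(n^{-3/4})$ in $L^2$. Together with (2), these estimates give $n\mathbb E(\hat\theta-\theta_*)^2\le(1+\iota/2)/(\Psi-\iota/4)$, which proves the efficiency bound.

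The grid has $O(\alpha^{-2}\log n)$ points in $[-n,n]$, which gives the memory bound. A strict algorithm also stores the running sum, with each term rounded to a multiple of $n^{-3}$. ∎

### A.2 Proof of Corollary 1

Take a cover $a_1,\dots,a_{N(\eta)}$. Each $h$ is within squared distance $1-\eta$ of one of the functions $\pm\sqrt\eta\,a_i$. Clipping these functions at $\pm12\sqrt B/\iota$ raises this bound by at most $\iota/4$. Add $0$, and make all elements neighbors. This codebook is $(\max\{\eta-\iota/2,0\},Q^3)$-searchable. Apply Theorem 1 with accuracy $\iota/2$. ∎

## B Proofs for Section 3

Entropy and mutual information are measured in nats.

### B.1 Priors and side information

Call a finitely supported probability $\pi$ on $\mathcal H$ *$(\eta,u)$-spread* if $\pi\{h:\langle a,h\rangle^2\ge\eta\}\le2^{-u}$ for every unit vector $a$.

**Lemma 1.** *For $\iota\in(0,1)$ there is $c=c(\iota)$ such that, if $u\ge1$ and $N(\eta)>cu2^u$, then an $(\eta+\iota,u)$-spread prior exists.*

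*Proof.* We may assume $\eta+\iota\le1$. Put $p=2^{-u}$ and $k=\lfloor cu2^u\rfloor$. The unit ball is weakly compact, and the $k$-tuples in it that cover a given $h$ form a weakly closed set. Hence some finite $\mathcal H_0\subset\mathcal H$ cannot be covered by $k$ vectors.

Suppose that $\mathcal H_0$ carries no spread prior. By the minimax theorem for finite games, there is a law $\nu$ on unit vectors such that $\nu\{a:\langle a,h\rangle^2\ge\eta+\iota\}\ge p$ for all $h\in\mathcal H_0$.

Draw $a_1,\dots,a_{2k}$ independently from $\nu$. Some $h\in\mathcal H_0$, determined by the first $k$ draws, has $\langle a_i,h\rangle^2<\eta$ for all $i\le k$. By Chebyshev's inequality, with probability at least $1/2$, at least $pk/2$ of the other draws have $\langle a_i,h\rangle^2\ge\eta+\iota$.

In the features $(a\otimes a,1)$, the vector $(h\otimes h,-\eta-\iota/2)$ separates these two groups with margin $\iota/2$. All these vectors have norm at most $\sqrt2$. The perceptron mistake bound (Novikoff, 1962) therefore gives a separator that is a signed sum of at most $16/\iota^2$ sampled features.

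There are at most $(4k+1)^{16/\iota^2}$ such sums, and this family depends only on the unordered sample. Given the unordered sample, a fixed set of at least $pk/2$ points lies in the second half with probability at most $2^{-pk/2}$. Thus $1/2\le(4k+1)^{16/\iota^2}2^{-pk/2}$. For large $c$ this is false for every $u\ge1$. ∎

**Lemma 2.** *Let $h$ have an $(\eta,u)$-spread law, and let $M$ take at most $2^s$ values, where $s<u$. For any random element $T$ and any unit vector $a=a(M,T)$,*
$$\mathbb P(\langle a,h\rangle^2\ge\eta)\le\frac{2\,(I(h;T\mid M)+1)}{u-s}.$$

*Proof.* Consider the law that keeps the marginals of $(h,M)$ and $(T,M)$ but makes $h$ and $T$ independent given $M$. Summing over the values of $M$ shows that the event has probability at most $2^{s-u}$ under this law. If its true probability is $p$, data processing for relative entropy gives $I(h;T\mid M)\ge p(u-s)\ln2-\ln2$. ∎

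We bound this information in the usual way. If $T$ is independent of $M$ given $h$, then $I(h;T\mid M)\le\mathbb E\,\mathrm{KL}(P_{T\mid h}\,\|\,P_0)$ for any fixed law $P_0$.

**Lemma 3.** *Let $U$ take finitely many real values, and let $T=\sqrt\beta\,U+\xi$ with $\xi$ an independent standard normal. Then*
$$\mathbb E(\mathbb E[U\mid T])^2\le(\mathbb EU)^2+2\beta\,\mathbb EU^4.$$
*If $|U|\le b_0$, then also $\mathbb E\operatorname{Var}(U\mid T)\ge e^{-\beta b_0^2}\operatorname{Var}U$.*

*Proof.* Let $U'$ be an independent copy of $U$. Write $p_u$ for the conditional density of $T$ and $\bar p$ for its marginal density. By Cauchy–Schwarz, $\int p_up_{u'}/\bar p\ge(\int\sqrt{p_up_{u'}})^2=e^{-\beta(u-u')^2/4}$. Hence
$$\mathbb E\operatorname{Var}(U\mid T)=\tfrac12\mathbb E\Big[(U-U')^2\int\frac{p_Up_{U'}}{\bar p}\Big]\ge\tfrac12\mathbb E\big[(U-U')^2e^{-\beta(U-U')^2/4}\big].$$
The second claim follows. For the first, use $e^{-x}\ge1-x$ and $\mathbb E(U-U')^4\le16\mathbb EU^4$. ∎

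### B.2 The hard family

Draw $h$ from a finitely supported prior. Given $(h,Z)$, let $X$ and its replicates be independent $\mathcal N(h(Z),\tau^2)$ variables. Choose $w=w_h(Z,X)$ such that
$$\mathbb E[w\mid h,Z]=h(Z),\qquad \mathbb E[(w-X)^4\mid h,Z]\le\omega^4.$$
Let the outcome be
$$\tilde Y=\theta w+\zeta, \tag{5}$$
where $\zeta$ is an independent standard normal. Write $\mathcal E_\theta=\|\hat\theta-\theta\|_2$, with the average over $h$ included.

**Lemma 4.** *Let $\delta\in(0,1)$ and $0<\theta_0\le\min\{1,\delta/\omega\}$. Suppose that every deterministic $s$-bit algorithm satisfies*
$$\mathbb E\Big[(\hat\theta-\theta)\sum_{t=1}^nw_t\zeta_t\Big]\le\mathcal E_\theta\sqrt{nG} \tag{6}$$
*whenever $|\theta|\le\theta_0$ and $\mathcal E_\theta<\infty$. Then*
$$\mathrm{Eff}_m(n,s)\le(1+\delta)^2\big(\sqrt G+4/(\theta_0\sqrt n)\big)^2.$$

*Proof.* The outcome $Y=\tilde Y/(1+\delta)$ obeys (1) with $\theta_*=\theta/(1+\delta)$ and $\epsilon_1=(\zeta+\theta(w-X))/(1+\delta)$. Minkowski's inequality verifies Assumption 1. So an algorithm for $\theta_*$ gives one for $\theta$, with its risk multiplied by $(1+\delta)^2$.

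Give $\theta$ the squared-cosine density $\nu$ on $[-\theta_0,\theta_0]$. It vanishes at the endpoints and has Fisher information less than $16/\theta_0^2$. To bound the Bayes risk $\mathcal E^2$ from below, we may fix the seed and assume $\mathcal E<\infty$. The score of (5) is $w\zeta$. Integration by parts in $\theta$, followed by (6) and Cauchy–Schwarz, gives
$$1=\mathbb E\Big[(\hat\theta-\theta)\Big(\sum_tw_t\zeta_t+\frac{\nu'(\theta)}{\nu(\theta)}\Big)\Big]\le\mathcal E\big(\sqrt{nG}+4/\theta_0\big).\qquad∎$$

### B.3 Choosing a time scale

Fix $\theta$ and a deterministic algorithm with $\mathcal E_\theta<\infty$. Suppose $W_t$ is a fixed function of a pair $(V_t,\xi_t)$, where the function does not involve $h$. Suppose also that the pairs are i.i.d. given $h$, and that $\xi_t$ is a standard Gaussian vector independent of $(h,V_t)$. A subscript that is a set of times denotes concatenation.

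Fix an integer $q\ge2$. For a window $I=(b-L,b]$, with $L$ divisible by $q$, define its *early part* $J=(b-L,b-L/q]$ and its *incoming state* $M=M_{b-L}$. With $\mathcal F_t=\sigma(h,V_{\le t},\xi_{\le t})$, put
$$\Delta_I=\mathbb E[\hat\theta\mid\mathcal F_b]-\mathbb E[\hat\theta\mid\mathcal F_{b-L}].$$
Let $\psi_t=\psi(h,V_t,\xi_t)$ be square integrable and centered given $h$. For disjoint windows, the martingale property gives
$$\sum_I\|\Delta_I\|_2^2\le\mathcal E_\theta^2,\qquad \mathbb E\Big[(\hat\theta-\theta)\sum_{t\in J}\psi_t\Big]=\mathbb E\Big[\Delta_I\sum_{t\in J}\psi_t\Big]. \tag{7}$$

The expected future output depends on the past only through $h$ and the current state. Denoting it by $\phi_t(h,M_t)$, we have
$$\Delta_I=\sum_{t\in I}o_t(M_{t-1},W_t)+\phi_b(h,M_b)-\phi_{b-L}(h,M). \tag{8}$$
In particular, $\Delta_I$ is a function of $(h,M,W_I)$. The sum in (8) is square integrable, since the last two terms take finitely many values.

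**Lemma 5.** *Let $L_0,r\ge1$ be integers with $n\ge L_0q^{r+1}$. There are disjoint windows of a common length $L\in\{L_0q,\dots,L_0q^r\}$ whose early parts cover all but $3n/q$ of the times. Each window has a matrix $0\preceq\Lambda_I\preceq\mathrm{Id}$, determined by $(M,V_I)$, such that*
$$\sum_I\mathbb E\operatorname{tr}\Lambda_I\le\frac nL\Big(\frac{2s}r+1\Big). \tag{9}$$
*Moreover, if $x$ is square integrable and $(x,h,M,V_I)$ is independent of $\xi_I$, then*
$$\big|\mathbb E[\Delta_I\langle x,\xi_J\rangle]\big|\le\|\Delta_I\|_2\,(\mathbb E\,x^\top\Lambda_Ix)^{1/2}. \tag{10}$$

*Proof.* Consider any window and condition on $(M,V_I)$. Then $M_b$ and $\sum_{t\in I}o_t$ are functions of the standard Gaussian vector $\xi_I$. Let $\Pi$ be the orthogonal projection in $L^2(\xi_I)$ onto the span of this sum and all functions of $M_b$. Let $\Lambda_I$ be the Gram matrix of the projected coordinates of $\xi_J$. Then $0\preceq\Lambda_I\preceq\mathrm{Id}$. By (8), $\Delta_I$ lies in the range of $\Pi$ for every $h$, so Cauchy–Schwarz gives (10).

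The projection $\Pi$ is conditional expectation given $M_b$, plus an orthogonal projection of rank at most one. By Bessel's inequality, the latter adds at most one to the trace. Any law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ from the standard Gaussian. Therefore
$$\mathbb E\operatorname{tr}\Lambda_I\le1+2I(\xi_J;M_b\mid M,V_I).$$

Put $\Phi(b,L)=H(M_b\mid M_{b-L},V_{(b-L,b]})\in[0,s]$. The variables $(M,V_I,\xi_J)$ determine $M_{b-L/q}$. Given these variables, the law of $M_b$ depends only on $M_{b-L/q}$ and $V_{(b-L/q,b]}$. Hence
$$I(\xi_J;M_b\mid M,V_I)=\Phi(b,L)-\Phi(b,L/q).$$

Sum over the $r$ lengths and over the endpoints $b\in[L_0q^r,n]$. The differences telescope, so the expected traces sum to at most $n(2s+r)$. Some length $L$, and then some residue class of $b$ modulo $L$, satisfies (9). These windows miss at most $2L_0q^r\le2n/q$ times. Their late parts contain at most $n/q$ more. ∎

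### B.4 Proofs of Theorem 2 and Proposition 1

We first derive bounds common to both results. Let $h$ have an $(\eta',u)$-spread law with $u>s$, and suppose $\mathbb Ew^4\le B_1$ with $B_1\ge1$. Implied constants depend only on $B_1$. For $\delta\in(0,1/2)$, set
$$q=\lceil\delta^{-2}\rceil,\qquad r=\lceil\delta^{-4}\rceil,\qquad \theta_0=\min\{\delta^2q^{-r/2},\delta/\omega\}.$$
Assume that
$$s\ge r,\qquad n\ge sq^{r+1},\qquad \theta_0\sqrt n\ge1/\delta. \tag{11}$$

Fix $|\theta|\le\theta_0$. Write $\zeta_t=\delta\zeta_t'+\sqrt{1-\delta^2}\,\xi_t$ with independent standard normals, and take
$$V_t=(Z_t,\ X_t,\ \theta w_t+\delta\zeta_t').$$
Apply Lemma 5 with $L_0=s$, and put $\alpha=\delta^2s/L$. Then $\theta^2/\delta^2\le\alpha\le\delta^2$. Introduce auxiliary observations $T_t=w_t+\alpha^{-1/2}\xi_t'$, with fresh standard normals $\xi_t'$.

**Step 1: Replacing the outgoing state.** For a selected window, let $\mathcal G=\sigma(M,V_I,T_J)$ and $\hat w_J=\mathbb E[w_J\mid\mathcal G]$. The matrix $\Lambda_I$ is $\mathcal G$-measurable, and the conditional mean minimizes conditional quadratic loss. Thus
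$$\begin{aligned}
\mathbb E\,w_J^\top\Lambda_Iw_J
&=\mathbb E\,\hat w_J^\top\Lambda_I\hat w_J+\mathbb E(w_J-\hat w_J)^\top\Lambda_I(w_J-\hat w_J)\\
&\le\mathbb E\|\hat w_J\|^2+\mathbb E(w_J-T_J)^\top\Lambda_I(w_J-T_J)\\
&=\sum_{t\in J}\mathbb E\hat w_t^2+\alpha^{-1}\mathbb E\operatorname{tr}\Lambda_I.
\end{aligned}$$
By (9), the trace terms sum over the windows to at most $3\delta^2n$.

**Step 2: Leaving one observation out.** For $t\in J$, let $\mathcal G_t=\sigma(M,V_{I\setminus\{t\}},T_{J\setminus\{t\}})$ and
$$G_t=\mathbb E\big(\mathbb E[w_t\mid\mathcal G_t,Z_t,X_t]\big)^2.$$
The remaining variables in $\mathcal G$ are $T_t$ and $\theta w_t+\delta\zeta_t'$. Together they are equivalent to one Gaussian observation of $w_t$ with $\beta=\alpha+\theta^2/\delta^2\le2\alpha$. Lemma 3, applied conditionally, gives $\mathbb E\hat w_t^2\le G_t+4\delta^2B_1$.

Now split the score in (6). The sum $\delta\sum_tw_t\zeta_t'$ has $L^2$ norm $O(\delta\sqrt n)$. So does the sum of $w_t\xi_t$ over times outside the early parts. For the rest, use (7), then (10) with $x=w_J$, and then Cauchy–Schwarz over the windows. This gives
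$$\mathbb E\Big[(\hat\theta-\theta)\sum_tw_t\zeta_t\Big]\le\mathcal E_\theta\sqrt n\,\Big(\max_t\sqrt{G_t}+O(\delta)\Big). \tag{12}$$

**Step 3: Reconstructing the first stage.** Let $g_t=\mathbb E[h\mid\mathcal G_t]\in L^2(P_Z)$. Since $Z_t$ is independent of $(h,\mathcal G_t)$,
$$\mathbb E\big(\mathbb E[h(Z_t)\mid\mathcal G_t,Z_t]\big)^2=\mathbb E\|g_t\|^2. \tag{13}$$
Comparison with the law in which $h=0$ and $w=0$ gives
$$I(h;V_I,T_J\mid M)\le L\Big(\frac1{2\tau^2}+\alpha\sqrt{B_1}\Big)\le s\Big(\frac{q^r}{\tau^2}+\delta^2\sqrt{B_1}\Big).$$
Let $a=g_t/\|g_t\|$, or any unit vector if $g_t=0$. Jensen's inequality gives $\mathbb E\|g_t\|^2\le\mathbb E\langle a,h\rangle^2$. By Lemma 2,
$$\mathbb E\|g_t\|^2\le\eta'+\frac{2s\,(q^r/\tau^2+\delta^2\sqrt{B_1})+2}{u-s}. \tag{14}$$

**Proof of Theorem 2.** Take $w=h(Z)$, $B_1=B$ and $\omega=2\tau$. Choose $\delta$ small in terms of $\iota$ and $B$.

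Efficiency is nondecreasing in $s$. By taking $C$ large, we may therefore assume that $s$ exceeds any prescribed constant and that $\log N(\eta)\ge(1+\iota)s$. Lemma 1 then supplies a prior with $\eta'=\eta+\iota/2$ and $u=(1+\iota/2)s$. Large $C$ also ensures (11) and $\tau^2\ge q^r/\delta^2$.

Apply Lemma 3 to the observation $X_t$ of $h(Z_t)$, conditionally on $(\mathcal G_t,Z_t)$. By (13) and (14),
$$G_t\le\mathbb E\|g_t\|^2+2B/\tau^2\le\eta+\iota/2+O(\delta^2/\iota).$$
Inequality (12) and Lemma 4 finish the proof. ∎

**Proof of Proposition 1.** We make two choices of $w$. In both, $B_1$ and $\omega$ are bounded in terms of $b_0$ and $\tau$. Choose $\delta$ small, and again assume that $s$ is large. Take $\eta'=\eta+\delta$ and $u=C_1s$, with $C_1$ so large that (14) gives $\mathbb E\|g_t\|^2\le\eta+2\delta$. For large $C$, Lemma 1 supplies this prior and (11) holds.

First take $w=h(Z)$. The second part of Lemma 3 gives $1-G_t\ge(1-\mathbb E\|g_t\|^2)/\kappa$.

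Next let $p_x$ be the $\mathcal N(x,\tau^2)$ density, and take $w=h(Z)\,p_0(X)/p_{h(Z)}(X)$. This has conditional mean $h(Z)$ and conditional fourth moment at most $b_0^4\kappa^6$. Let $\bar p$ be the density of $X_t$ given $(\mathcal G_t,Z_t)$. Bayes' formula gives
$$\mathbb E[w_t\mid\mathcal G_t,Z_t,X_t]=g_t(Z_t)\,p_0(X_t)/\bar p(X_t).$$
By convexity, $\int p_0^2/\bar p\le\sup_{|x|\le b_0}\int p_0^2/p_x=\kappa$. Hence $G_t\le\kappa\,\mathbb E\|g_t\|^2$.

In each case, apply (12) and Lemma 4. ∎

### B.5 Proof of Theorem 3

Implied constants depend only on $\tau$ and $m$. Put $\iota_0=\iota/4$. If $\eta+2\iota_0\ge1$, use Lemma 4 with $w=h(Z)$ and $G=1$. Otherwise set
$$D=1-\eta-2\iota_0,\qquad d=\frac D{1+\lambda D},\qquad c=1+\frac d{\tau^2}.$$
For a small $\delta>0$, let $q=\lceil\delta^{-2}\rceil$, $k=\lceil\delta^{-4}\rceil$ and $r=\lceil k/\delta^2\rceil$. As before, we may assume that $s$ is large, in particular $s\ge kq^r/\delta\ge r$. Identify $h$ with its coefficient vector $\gamma$. By Lemma 1, we may give $\gamma$ an $(\eta+\iota_0,(1+\iota/2)s)$-spread law.

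Write $U=\gamma^\top Z$, $X^{(1)}=X$ and $v_j=X^{(j)}-U$. In (5), take
$$w=U-dv_1/\tau^2=cU-dX/\tau^2.$$
We may use $\omega=2c\tau$. Put $\theta_0=\delta/(1+\omega)$ and fix $|\theta|\le\theta_0$.

**Step 1: Extracting Gaussian noise from the instrument.** Let $S=(X^{(1)},\dots,X^{(m)},\tilde Y)$. Its law does not depend on $\gamma$. Given $(\gamma,S)$, the variable $U$ is normal with mean $\mu(S)$ and variance $\sigma^2$, where $\sigma^{-2}=1+m/\tau^2+\theta^2c^2=O(1)$. Thus
$$Z\mid(\gamma,S)\sim\mathcal N(\gamma\mu(S),\Sigma),\qquad \Sigma=I_K-(1-\sigma^2)\gamma\gamma^\top.$$

Realize $Z$ as $Z^\circ+\sigma\xi/\sqrt2$. Here $\xi$ is an independent standard Gaussian vector, and $Z^\circ\mid(\gamma,S)\sim\mathcal N(\gamma\mu(S),\Sigma-\sigma^2I_K/2)$. Take $V=(S,Z^\circ)$ and apply Lemma 5 with $L_0=1$.

Compare $V$ with the reference law under which $Z^\circ\sim\mathcal N(0,(1-\sigma^2/2)I_K)$ independently of $S$. The two laws differ only along $\gamma$. Their relative entropy is therefore $O(1)$, uniformly in $K$.

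**Step 2: A direction that the window barely records.** Fix a selected window. With $y=\tilde Y_J/\|\tilde Y_J\|$, define the $K\times K$ matrix
$$A=(y\otimes I_K)^\top\Lambda_I(y\otimes I_K).$$
It is a function of $(M,V_I)$, and satisfies $0\preceq A\preceq I_K$ and $\operatorname{tr}A\le\operatorname{tr}\Lambda_I$.

Given $\gamma$, draw $k$ independent copies of $V_I$, independently of the stream. Using the same $M$, form the corresponding matrices $A_1,\dots,A_k$. Put $P_j=(I_K+A_1+\dots+A_j)^{-1}$. The Woodbury identity gives
$$P_j-P_{j+1}=P_jA_{j+1}^{1/2}\big(I_K+A_{j+1}^{1/2}P_jA_{j+1}^{1/2}\big)^{-1}A_{j+1}^{1/2}P_j\succeq\tfrac12P_jA_{j+1}P_j.$$
The triples $(\gamma,P_j,A_{j+1})$ and $(\gamma,P_j,A)$ have the same law. By telescoping, some deterministic $j<k$ satisfies $\mathbb E\,\gamma^\top P_jAP_j\gamma\le2/k$. Write $P=P_j$ for this index.

Call the window *good* if $\gamma^\top P\gamma\ge D$. Define $x=dP\gamma/(\gamma^\top P\gamma)$ if it is good, and $x=0$ otherwise. Since $P^2\preceq P$ and $d\le D$, on the good event we have
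$$x^\top\gamma=d,\qquad \|x\|^2\le d^2/D\le1. \tag{15}$$
Also $\mathbb E\,x^\top Ax\le2/k$.

**Step 3: Most windows are good.** Let $F=I_K-P$. Then $F^2\preceq F$ and $\mathbb E\operatorname{tr}F^2\le k\,\mathbb E\operatorname{tr}\Lambda_I$. On the bad event,
$$\frac{(\gamma^\top F\gamma)^2}{\|F\gamma\|^2}\ge\gamma^\top F\gamma>\eta+2\iota_0,\qquad \|F\gamma\|\ge\iota_0.$$

Let $T=\gamma+(\delta s)^{-1/2}\xi'$, with a fresh standard Gaussian vector $\xi'$. Suppose the window is bad and $\|F(T-\gamma)\|\le\iota_0^2/4$. Then $a=FT/\|FT\|$ is within $\iota_0/2$ of $F\gamma/\|F\gamma\|$, and so $(a^\top\gamma)^2\ge\eta+\iota_0$.

The vector $a$ is determined by $M$, $T$ and the copies of $V_I$. Given $M$, the latter two carry at most $\delta s/2+O(kL)=O(\delta s)$ information about $\gamma$. By Lemma 2 and Markov's inequality, the probability $p_I$ of the bad event satisfies
$$p_I\le O(\delta/\iota)+\frac{16k\,\mathbb E\operatorname{tr}\Lambda_I}{\delta s\,\iota_0^4}.$$
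Using (9) and the choice of $r$, we obtain
$$\frac Ln\sum_Ip_I=O(\delta/\iota^4). \tag{16}$$

**Step 4: Subtracting that direction from the score.** For $t\in J$, put
$$\chi_t=\tilde Y_t\,x^\top\Sigma^{-1}(Z_t-\gamma\mu(S_t))=\frac{\sqrt2}\sigma\,\mathbb E\big[\tilde Y_t\,x^\top\xi_t\mid\gamma,x,M,W_I\big].$$
By (8), $\Delta_I$ is measurable with respect to this conditioning. Applying (10) to $\tilde Y_J\otimes x$ gives
$$\Big|\mathbb E\Big[\Delta_I\sum_{t\in J}\chi_t\Big]\Big|\le\frac{\sqrt2}\sigma\|\Delta_I\|_2\big(\mathbb E[\|\tilde Y_J\|^2x^\top Ax]\big)^{1/2}=O(\delta\sqrt L)\,\|\Delta_I\|_2. \tag{17}$$
The last step uses Cauchy–Schwarz, $\mathbb E\|\tilde Y_J\|^4=O(L^2)$ and $\mathbb E(x^\top Ax)^2\le2/k$.

Differentiating the joint log density of $(Z,S)$ in $Z$ shows that
$$\Sigma^{-1}(Z-\gamma\mu(S))=Z-\gamma\Big(\tau^{-2}\sum_{j=1}^mv_j+\theta c\zeta\Big).$$
Condition on $\gamma$, $M$ and the copies. On the good event, (15) makes the terms in $v_1$ cancel to leading order:
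$$w\zeta-\chi=\zeta\Big((\gamma-x)^\top Z+\frac d{\tau^2}\sum_{j=2}^mv_j\Big)+\text{a term of conditional }L^2\text{ norm }O(\delta).$$
The main term has conditional second moment
$$\|\gamma-x\|^2+\lambda d^2\le1-2d+d^2(1/D+\lambda)=1-d.$$
On the bad event, $\chi=0$ and the conditional second moment of $w\zeta$ is $O(1)$. The summands for different $t$ are conditionally independent and centered. Hence
$$\Big\|\sum_{t\in J}(w_t\zeta_t-\chi_t)\Big\|_2^2\le L\big(1-d+O(\delta+p_I)\big). \tag{18}$$

Times outside the early parts contribute $O(\delta\sqrt n)\mathcal E_\theta$ to (6). Combining (7) with (16)–(18), by Cauchy–Schwarz over the windows, proves (6) with $G=1-d+O(\delta/\iota^4)$. Finally,
$$1-d=\Psi_m(\eta+\iota/2)\le\Psi_m(\eta)+\iota/2.$$
Choose $\delta$ small, then $C$ large, and apply Lemma 4. ∎

## C Proofs for Section 4

**Proof of Corollary 2.** In each case we bound $N(\eta)$ from below and construct a searchable codebook of matching size, with $N_0,Q=K^{O(1)}$. Theorem 1 gives achievability, and its overhead of $O(\log K)$ bits is negligible. The converses follow from Theorem 3 in (i) and (ii), Theorem 2 in (iii), and Proposition 1 in (iv).

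Searchability follows from one observation. If $g^*-g$ is a sum of $J$ orthogonal pieces $x_j$, then
$$\|h-g\|^2-\|h-g^*\|^2=\sum_j\big(\|h-g\|^2-\|h-g-x_j\|^2\big).$$
So if $g^*$ improves on $g$ by $\delta$, some single piece improves on $g$ by $\delta/J$. An improving move keeps $\|h-g\|\le1$, and therefore preserves the constraint $\|g\|\le2$ used below.

*(i)* The sphere-covering theorem (Wyner, 1967) states that $K^{-1}\log N(\eta)\to\frac12\log\frac1{1-\eta}$.

For the codebook, split the coordinates into $J$ blocks with sizes between $k$ and $2k$, where $k$ is a large constant. On each block, use a vector from an optimal cover at level $\eta$, multiplied by an integer multiple of $\delta/\sqrt J$. Keep the concatenations of norm at most two. Neighbors differ in one block.

Every $\gamma$ is within squared distance $1-\eta+\delta^2$ of a codeword. The integer multipliers have $\ell_1$ norm at most $2J/\delta$, so there are $(O(1/\delta))^J$ choices for them. As $k$ grows, $K^{-1}\log|\mathcal A|$ therefore approaches the covering rate. Let $\delta\to0$, and substitute $1-\eta=4^{-R}$ into $\Psi_m$.

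*(ii)* Let $\gamma=\mathbf 1_S/\sqrt k$, where $S$ is a uniformly random $k$-subset. For a unit vector $a$ and a fixed integer $\ell>1/\eta$, let $T$ index the $\ell k$ coordinates of $a$ that are largest in magnitude. Then
$$|a^\top\gamma|\le\sqrt{|S\cap T|/k}+\ell^{-1/2},\qquad \mathbb P(|S\cap T|\ge j)\le2^k(\ell k/K)^j.$$
Since $\ell$ is arbitrary, $\log N(\eta)\ge(\eta-o(1))\,k\log(K/k)$.

For the codebook, use the $\lceil\eta k\rceil$-sparse vectors of norm at most two with entries in $(\delta/\sqrt k)\mathbb Z$. Its log size is $(\eta+o(1))\,k\log(K/k)$. Rounding the largest coordinates of $\gamma$ gives a codeword $g^*$ with squared error at most $1-\eta+\delta^2$. Let neighbors differ in at most two coordinates. Pairing additions to the support with deletions, as far as possible, splits $g^*-g$ into at most $2k$ orthogonal moves that preserve sparsity.

*(iii)* Let $h$ have independent uniform signs, and let $\sum_ja_j^2=K$. Concavity of $x\mapsto\ln\cosh\sqrt x$ gives $\mathbb E\exp(t\sum_ja_jh_j)\le(\cosh t)^K$. Chernoff's bound then yields
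$$\log N((1-2p)^2)\ge K(1-H_2(p))-1. \tag{19}$$

There are binary codes of length $k$, covering radius at most $pk$, and size $2^{k(1-H_2(p)+o(1))}$ (Cohen et al., 1997). Split the categories into blocks as in (i). On each block, use zero or $1-2p$ times a word of such a code, written in signs. Neighbors differ in one block. Every $h$ is within squared distance $1-(1-2p)^2$ of a codeword.

*(iv)* Fix a Lipschitz function on the unit cube that vanishes on the boundary, has $L^2$ norm one, and is bounded by two. Place copies with arbitrary signs on a grid of $\Theta(K^d)$ cubes, chosen so that the result is $K$-Lipschitz. By (19), $\log N(\eta)=\Omega(K^d)$ for every fixed $\eta>0$. Apply Proposition 1 with $\kappa\eta+\iota$ below the target efficiency.

For the codebook, use functions that are constant on cubes of side about $\delta/K$ and take values in $\delta\mathbb Z\cap[-2,2]$. Neighbors differ on one cube. The log size is $O_\delta(K^d)$, and the approximation error is $O(\delta)$. ∎

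**Proof of Remark 1.** Split the categories into $J$ nearly equal groups $\mathcal Z_1,\dots,\mathcal Z_J$, and split the stream into $J$ equal epochs. At the start of epoch $j$, learn $h_*$ on $\mathcal Z_j$, one category at a time, by a majority vote of the signs of $X$. Each sign is wrong with probability at most $\tau^2\le1/4$. Hence $o(n)$ observations suffice to make all these values correct with probability $1-n^{-2}$.

For the rest of the epoch, use
$$A_t=X_t-J\,\mathbf 1\{Z_t\in\mathcal Z_j\}(X_t-h_*(Z_t))=h_*(Z_t)+\big(1-J\,\mathbf 1\{Z_t\in\mathcal Z_j\}\big)\epsilon_{2,t}.$$
For each category, the coefficient of $\epsilon_2$ averages to zero over the epochs. Writing bars for averages over the observations used, we get $\mathbb E\,\overline{A\epsilon_1}=0$ and $\mathbb E\,\overline{AX}=1$. Assumption 1 also gives $\|A_t\epsilon_{1,t}\|_2\le1+O(J\tau)$ and $\|A_tX_t-1\|_2=O(J\tau)$, with constants depending on $B$.

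Output $\overline{AY}/\overline{AX}$, clipped to $[-1,1]$. Its error is at most $|\overline{A\epsilon_1}|+2|\overline{AX}-1|$, which has $L^2$ norm at most $(1+O(J\tau)+o(1))/\sqrt n$. The stored signs take $\lceil K/J\rceil$ bits. The two sums take $O(\log n)$ bits, since clipping their terms at $n^3$ and rounding to multiples of $n^{-3}$ changes the risk by $o(1/n)$. ∎
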